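# How Many Draws Does an IPM Uncertainty Set Need? A Sharp Threshold for Robust Reinforcement Learning with Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2023) proposed an uncertainty set for robust reinforcement learning (RL): a ball of radius $\delta$ in an integral probability metric (IPM) built from $d$ critic features. Their actor-critic method needs only one next-state draw per step, after the ball is enlarged to include signed measures. We show that this enlargement cancels the effect of robustness on the policy, and we determine the cost of the actual ball. For the Euclidean IPM and $\eta\ge1/d$, reaching error of order $\eta\delta/(1-\gamma)$ takes $\Theta(\sqrt d/(\delta\eta^{3/2}))$ draws *from the same state*. Below this threshold, every algorithm needs $2^{\Omega(d)}$ samples. With at most $d/30$ draws, no sample size independent of the state space suffices. These bounds hold under exact realizability, constant mixing time, and the small radius that Zhou et al. require. Above the threshold, a plug-in actor-critic method needs only polynomially many samples. The threshold is tight up to absolute constants for policy evaluation, and up to horizon factors for control. We obtain it for every $\ell_q$ norm with $1\le q\le2$.

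## 1 Introduction

A policy trained on a simulator can fail when the real dynamics differ from the simulated ones. A robust Markov decision process (RMDP) guards against this by scoring each policy under the worst kernel in an uncertainty set [2, 3]. The worst case is a nonlinear function of the nominal next-state law. This makes large state spaces difficult, because a trajectory rarely visits a state twice.

Zhou et al. [1] designed two uncertainty sets to address this difficulty. Their double-sampling set resets the simulator and draws several successors of the current state. Their IPM set bounds the change in the mean of the next feature vector, and it appears to need no resets. To derive its one-draw Bellman estimator, they drop the constraint that transition probabilities be nonnegative. Their robust natural actor-critic (RNAC) is analyzed with this relaxed operator.

We ask whether such a guarantee can hold for the IPM ball of genuine probability kernels, with one draw or a few. It cannot, and we find the number of draws required.

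**Summary of Contributions.** For the $\ell_q$ IPM and a relative accuracy $\eta\in(0,1]$, define
$$m^\star=\frac1{\eta\delta}\Big(\frac d\eta\Big)^{1/q}.$$

$(i)$ With linear features and exact inner loops, relaxed RNAC produces the same policies at every radius, including zero (Proposition 1).

$(ii)$ For the actual ball, fewer than $m^\star/1500$ draws per step force exponentially many samples (Theorem 2). Even at constant $\eta$, every radius in our lower bound requires $\Omega(d^{3/2}/(1-\gamma))$ draws for the Euclidean IPM. Shrinking the radius increases this requirement.

$(iii)$ $O(m^\star)$ draws suffice, and the total sample size keeps its inverse-square dependence on the accuracy (Theorems 1 and 3). The main tool is a decomposition of an empirical mean inside an arbitrary convex body, which loses no logarithmic factors.

Items $(ii)$ and $(iii)$ match whenever $d\eta^{q-1}\ge1$. Earlier work, and the techniques taken from it, are discussed in Appendix E.

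## 2 Preliminaries

**Notations.** Throughout, $q\in[1,2]$ has conjugate exponent $q'$, $d\ge24$, and $\gamma\in[1/2,1)$. The letters $c,C$ denote positive absolute constants. We write $\|f\|_\nu^2=\mathbb E_\nu f^2$.

**Robust MDP.** The state and action spaces are finite, rewards lie in $[0,1]$, and $p^\circ$ is the nominal kernel. The critic features $\psi(s)\in\mathbb R^d$ have first coordinate $1$ and satisfy $\|\psi_{2:d}(s)\|_q\le1$. The actor features satisfy $\|\phi(s,a)\|_2\le1$. The feature matrices are $\Psi$ and $\Phi$. For $w\in\mathbb R^d$, put $|w|_*=\|w_{2:d}\|_{q'}\le\|w\|_2$.

The IPM uncertainty set of [1], before relaxation, is the rectangular set with
$$\mathcal P_{s,a}=\{p\in\Delta_{\mathcal S}:\|\Psi^\top(p-p^\circ_{s,a})\|_q\le\delta\}.$$
The robust values of a stationary policy $\pi$ satisfy
$$Q^\pi(s,a)=r(s,a)+\gamma\min_{p\in\mathcal P_{s,a}}p^\top V^\pi,\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$
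The corresponding operator $\mathcal T^\pi$ and the optimality operator $\mathcal T^*$ are monotone $\gamma$-contractions in the sup norm [2, 3]. The fixed point of $\mathcal T^*$ is $V^*$.

**Sampling.** The learner knows everything except $p^\circ$. An *$m$-draw learner* begins at a given state. In each round it chooses an action, receives up to $m$ independent nominal successors, and moves to one of them, which it may choose. Each successor counts as one sample. RNAC uses $m=1$ for its IPM set and a small $m$ for double sampling.

The following assumptions are made for every stationary policy $\pi$.

**Assumption 1 (Mixing).** The nominal $t_{\rm mix}$-step laws from any two states are within total variation distance $1/2$. The stationary law is denoted by $\nu^\pi$.

**Assumption 2 (No approximation error).** $V^\pi=\Psi w^\pi$ with $|w^\pi|_*\le W$, and $Q^\pi=\Phi u^\pi$.

**Assumption 3 (Conditioning and radius).** $\mathbb E_{\nu^\pi}\psi\psi^\top\succeq\lambda I$, $\ \mathbb E_{\nu^\pi\circ\pi}\phi\phi^\top\succeq\xi^{-2}I$, and $\delta<\lambda(1-\gamma)/\gamma$.

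The radius condition is that of [1, Lemma 1], and $\xi$ bounds the relative condition number in [1, Assumption 3]. The linear-rate theorem of [1] also involves a distribution mismatch coefficient. That coefficient grows with $|\mathcal S|$ on our hard instances, and our upper bound does not use it.

Under Assumption 2, nominal and robust values differ by at most $W\delta/(1-\gamma)$. This is why we measure error in multiples $\eta$ of $\delta/(1-\gamma)$.

## 3 The IPM Uncertainty Set for Large State Spaces

Let $\mathcal K=\operatorname{conv}\{\psi(s):s\in\mathcal S\}$ and $\mu_{s,a}=\Psi^\top p^\circ_{s,a}$. Then $\min_{p\in\mathcal P_{s,a}}p^\top\Psi w=\sigma(\mu_{s,a},w)$, where
$$\sigma(\mu,w)=\min\{w^\top y:\ y\in\mathcal K,\ \|y-\mu\|_q\le\delta\}.$$

### 3.1 The Relaxed Set

Allowing signed measures replaces $\sigma(\mu,w)$ by $w^\top\mu-\delta|w|_*$ [1, Proposition 1]. The penalty is then the same at every state and action. With exact inner loops, one RNAC iteration does three things:

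1. It solves the projected Bellman equation for $w$.
2. It projects the target $r+\gamma w^\top\mu_{s,a}-\gamma\delta|w|_*$ onto $\operatorname{span}\Phi$.
3. It adds a multiple of this projection to the policy logits.

**Proposition 1.** *Suppose both feature covariance matrices are nonsingular and $\mathbf 1\in\operatorname{span}\Phi$. Then the policies of this iteration do not depend on $\delta$. Moreover, if $V^*\in\operatorname{span}\Psi$ and the relaxation is exact for $V^*$ at every $(s,a)$, then the robust and nominal optimal policies coincide.*

In this setting, the IPM ball changes decisions only through the constraint $y\in\mathcal K$. The proposition concerns the linear algorithm and makes no claim about the neural experiments of [1].

### 3.2 The Exact Set

Let $\hat\mu$ be the average feature vector of $m$ independent successors of $(s,a)$. We use the empirical operator
$$\hat{\mathcal T}w=r(s,a)+\gamma\,\sigma(\hat\mu,w).\tag{1}$$
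Evaluating it is a convex program over the known set $\mathcal K$.

**Theorem 1 (Plug-in bias).** *For every next-state law with mean feature $\mu$, every $\delta>0$, and every $\eta\in(0,1]$,*
$$0\le\mathbb E\,\sigma(\hat\mu,w)-\sigma(\mu,w)\le|w|_*\left[\eta\delta+\frac4{\eta m}+2\delta\Big(\frac{26\,d^{1/q}}{\eta\delta m}\Big)^q\right].$$
*In particular, the bias is at most $4\eta\delta|w|_*$ when $m\ge26\max\{m^\star,1/(\eta^2\delta)\}$.*

The maximum equals $m^\star$ exactly when $d\eta^{q-1}\ge1$. For $q=2$, the general bound for Lipschitz nested expectations [7] asks for $(\eta\delta)^{-2}$ draws. The quantity $m^\star$ is that number multiplied by $\delta\sqrt{d\eta}$, which is $O(d^{-1/2})$ under Assumption 3.

## 4 Lower Bound on the Number of Draws

**Theorem 2.** *Let $0<\delta\le(1-\gamma)/(26d)$, and let $\eta\in(0,1]$ satisfy $d\eta^{q-1}\ge1$. Let $m,n$ be positive integers such that either*

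*(a) $m\le d/30$, with $n$ arbitrary, or*

*(b) $m\le m^\star/1500$ and $n\le\frac1{10}\big(\frac{m^\star}{750m}\big)^{d/60}$.*

*There is a finite family of two-action RMDPs, differing only in $p^\circ$, that satisfy Assumptions 1–3 with*
$$t_{\rm mix}=10^3,\qquad W=\xi=4,\qquad\lambda=1/(26d).$$
*On this family, the following hold for every $m$-draw learner that uses at most $n$ samples.*

- *If it outputs a stationary policy $\hat\pi$, then on some member, with probability at least $2/5$,*
$$V^*(s)-V^{\hat\pi}(s)\ge\frac{c\,\eta\delta}{1-\gamma}\quad\text{for all }s.$$
- *If it outputs an estimate $\hat V$ for the policy $\pi_0$ that always plays action $0$, then on some member, with probability at least $2/5$,*
$$\|\hat V-V^{\pi_0}\|_{\nu^{\pi_0}}\ge\frac{c\,\eta\delta}{1-\gamma}.$$

Taking a trace shows that $\lambda\le1/(d-1)$ always holds. The hard instances are therefore optimally conditioned up to a constant. Their actor class has dimension eight and is even closed under the robust Bellman operators.

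**The construction.** Put
$$k=\lfloor(d-7)/2\rfloor\ge d/3,\qquad\rho=9\delta(k/\eta)^{1-1/q}.$$
The condition $d\eta^{q-1}\ge1$ gives $\rho\le9\delta d\le1/2$.

By Lemma 8, there are a subgroup $\mathcal C$ of $\{\pm1\}^k$ and a coset $\mathcal C'$ with two properties. The uniform laws on both are $\lfloor k/10\rfloor$-wise uniform. Also, $x^\top x'\le0.8k$ for all $x\in\mathcal C$ and $x'\in\mathcal C'$.

The $d-1$ nonconstant feature coordinates consist of a *height* $z$, five indicator coordinates, and $d-7$ tag coordinates. Label $2k$ of the tags by $(i,\pm)$ for $i\in[k]$. For $x\in\{\pm1\}^k$, define a law on the origin $o$ and the tags by
$$p_x(o)=1-\rho,\qquad p_x(i,\pm)=\frac\rho{2k}(1\pm\eta x_i).$$

| States | Nonconstant features | Reward | Nominal transition |
|---|---|---|---|
| origin $o$ | $0$ | $1/2$ | restart |
| top $h$ | $e_z$ | $1$ | restart |
| $d-7$ tags | own unit vector | $1/2$ | restart |
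| traps $\mathsf t_x$, $x\in\mathcal C$ | $\mathbb E_{p_x}\psi_{2:d}-\delta e_z$ | $(1-\delta)/2$ | restart |
| decision state $s_*$ | own indicator | $1$ | uniform on $\mathcal X_a$ under action $a$ |
| entry states $s_0,s_1$ | own indicator | $1$ | uniform on $\mathcal X_a$ from $s_a$ |
| pools $\mathcal X_0,\mathcal X_1$ | one indicator per pool | $1$ | $p_{x(s)}$ |

Actions matter only at $s_*$. All nonconstant feature vectors have $\ell_1$ norm at most $1$.

The nine *blocks* are $\{o\}$, $\{h\}$, the tags, the traps, $\{s_*\}$, $\{s_0\}$, $\{s_1\}$, $\mathcal X_0$ and $\mathcal X_1$. A *restart* picks one of the first seven blocks uniformly, and then a uniform state in it. The learner starts at $o$.

Each pool has $20(nm)^2$ states. An instance is specified by a bit $b$ and the hidden types $x(s)$. Types in the *safe* pool $\mathcal X_b$ lie in $\mathcal C'$, and types in the other pool lie in $\mathcal C$.

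The actor feature $\phi(s,a)\in\mathbb R^8$ indicates the block of $s$, except that $(s_*,a)$ is assigned to the block $\{s_a\}$.

**Where the exponent comes from.** At a state of type $x\in\mathcal C$, the adversary can send all mass to $\mathsf t_x$. At a safe state, it must spend part of its budget on the tag coordinates, and it loses a fraction $\Omega(\eta)$ of its effect. To distinguish the pools, the learner must gain information on a constant fraction of the bits of a single type. This takes about $k/(\rho\eta^2)\asymp m^\star$ draws. The proof is in Appendix B.

## 5 Multi-Draw Robust Actor-Critic

Algorithm 1 uses the critic and actor regressions of [1] with the target (1). It takes greedy policy steps, which are the large-step limit of natural policy gradient.

> **Algorithm 1.** Start from any deterministic policy $\pi^0$, and repeat steps 1–3 for $t=0,\dots,T-1$.
>
> To collect a *batch*, follow $\pi^t$ with single draws for $t_{\rm mix}\lceil\log_2(80KT)\rceil$ steps. At the resulting state $s$, set $a=\pi^t(s)$ and draw $m$ successors.
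>
> 1. **Critic.** From $w_0=0$, apply $w_{j+1}=w_j+\alpha\psi(s)[\hat{\mathcal T}w_j-\psi(s)^\top w_j]$ to $2K$ fresh batches. Let $\bar w$ be the average of $w_K,\dots,w_{2K-1}$.
> 2. **Actor.** From $u_0=0$, apply $u_{j+1}=u_j+\alpha'\phi(s,a)[\hat{\mathcal T}\bar w-\phi(s,a)^\top u_j]$ to $2K$ fresh batches. Let $\bar u$ be the corresponding average.
> 3. Let $\pi^{t+1}$ be a deterministic greedy policy for $\Phi\bar u$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $\eta\in(0,1]$ and $m=\lceil26\max\{m^\star,1/(\eta^2\delta)\}\rceil$. With the parameters of Appendix C, Algorithm 1 is an $m$-draw learner that uses*
$$\tilde O\left(\frac{t_{\rm mix}\,d\,(\lambda^{-1}+\xi^2)}{(1-\gamma)^3(\eta\delta)^2}\right)$$
*samples. Each of the following holds with probability at least $3/4$, the first for the critic run on any deterministic policy $\pi$:*
$$\|\Psi\bar w-V^\pi\|_{\nu^\pi}\le\frac{CW\eta\delta}{1-\gamma},\qquad\|V^*-V^{\pi^T}\|_\infty\le\frac{C\xi W\eta\delta}{(1-\gamma)^3}.$$

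Apply this theorem to the class in Theorem 2, with $\eta$ replaced by a small constant multiple of itself. Then $O(m^\star)$ draws and polynomially many samples achieve the evaluation accuracy that Theorem 2 rules out. For control, replace $\eta$ by a small multiple of $(1-\gamma)^2\eta$.

## 6 Conclusion and Future Works

The one-draw guarantee of [1] cannot be extended to the IPM ball of probability kernels. An inverse-square total sample size remains attainable, but the samples must come in groups of size $\Theta(m^\star)$ from a single state.

Three questions remain open. For $q>1$ and $d\eta^{q-1}<1$, we have no lower bound matching the $O(1/(\eta^2\delta))$ draws of Theorem 3. Our bounds for control differ by powers of $1-\gamma$. Finally, Theorem 3 is a statistical result, and its running time depends on the cost of optimizing over $\mathcal K$.

## A Uncertainty Set Analysis

### A.1 The Relaxed Set

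**Proof of Proposition 1.** Let $\Pi^\pi$ be the $\nu^\pi$-orthogonal projection onto $\operatorname{span}\Psi$, and let $P^\pi$ be the nominal transition matrix. Both fix $\mathbf 1$. The relaxed projected equation is
$$\Psi w=\Pi^\pi(r^\pi+\gamma P^\pi\Psi w)-\gamma\delta|w|_*\mathbf 1.$$
It holds exactly when $\tilde w=w+\frac{\gamma\delta|w|_*}{1-\gamma}e_1$ solves the equation with $\delta=0$. That equation has a unique solution, because $\gamma\Pi^\pi P^\pi$ is a contraction in $\|\cdot\|_{\nu^\pi}$. Since $|\tilde w|_*=|w|_*$, the radius changes only $w_1$.

Hence the actor's target changes by a constant, and so does its projection. Adding a constant to all logits leaves the policy unchanged.

For the second claim, exactness gives $Q^*(s,a)=r(s,a)+\gamma(p^\circ_{s,a})^\top V^*-\beta$ for a constant $\beta$. Therefore $Q^*+\beta/(1-\gamma)$ solves the nominal optimality equation. ∎

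### A.2 The Exact Set

**Lemma 1.** *On $\mathcal K$, the function $\sigma(\cdot,w)$ is convex and $|w|_*$-Lipschitz in $\|\cdot\|_q$. For $\mu,y\in\mathcal K$,*
$$\sigma(\mu,w)\le w^\top y+|w|_*(\|y-\mu\|_q-\delta)_+,\tag{2}$$
$$|\sigma(\mu,w)-\sigma(\mu,w')-\mu^\top(w-w')|\le\delta\|w-w'\|_2.\tag{3}$$

*Proof.* The constraints are jointly convex in $(\mu,y)$, which gives convexity. For (2), move $y$ toward $\mu$ until it is feasible. The segment stays in $\mathcal K$. Applying (2) to a minimizer for another center gives the Lipschitz bound. For (3), note that $\sigma(\mu,w)-\mu^\top w$ is the minimum of $w^\top(y-\mu)$ over a set that does not depend on $w$, and on this set $\|y-\mu\|_2\le\delta$. ∎

The next lemma rewrites a Gaussian sum using small coefficients. The remainder does not grow with the number of terms.

**Lemma 2.** *Let $y_1,\dots,y_m,u\in\mathbb R^d$ satisfy $\|y_i\|_2\le1$ and $|u^\top y_i|\le1$. Let $\tau>0$ and $g\sim N(0,I_m)$. There are functions $t_i(g)\in[-2\tau,2\tau]$ and $R(g)\in\mathbb R^d$ such that*
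$$\sum_ig_iy_i=\sum_it_iy_i+R,\qquad\mathbb ER=0,\qquad\mathbb E\|R\|_2^2\le\frac{4d}{\tau^2},\qquad\mathbb E|u^\top R|\le\frac1{4\tau}.$$

*Proof.* Let $Y$ have rows $y_i^\top$, and let $P$ be the orthogonal projection onto its column space. Then $Y^\top g=Y^\top Pg$ and $\operatorname{tr}P\le d$. Write $[\cdot]_\tau$ for clipping to $[-\tau,\tau]$, and set
$$R_0=\sum_i\big((Pg)_i-[(Pg)_i]_\tau\big)y_i,\qquad p_i=\Pr(|(Pg)_i|>\tau).$$
The variance of $(Pg)_i$ is $P_{ii}$, so Chebyshev's inequality gives $\sum_ip_i\le d/\tau^2$.

The Gaussian Poincaré inequality states that $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|_2^2$ for every Lipschitz $F$ [18]. For any vector $v$, the function $v^\top R_0$ is odd and Lipschitz in $g$. Almost everywhere, its gradient is $P$ applied to the vector with entries $\mathbf 1\{|(Pg)_i|>\tau\}\,v^\top y_i$. Thus
$$\mathbb E(v^\top R_0)^2\le\sum_ip_i(v^\top y_i)^2.\tag{4}$$
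Summing over an orthonormal basis gives $\mathbb E\|R_0\|_2^2\le d/\tau^2$.

We now correct the direction $u$. Let $a_i=u^\top y_i$ and $\Lambda=\sum_ip_ia_i^2$. If $\Lambda=0$, then (4) shows that $R=R_0$ works. Otherwise define
$$\zeta=\sum_ip_ia_iy_i,\qquad\theta=[u^\top R_0/\Lambda]_\tau,\qquad R=R_0-\theta\zeta,\qquad t_i=[(Pg)_i]_\tau+\theta p_ia_i.$$
The required identity holds, $|t_i|\le2\tau$, and $R$ is odd in $g$.

By Cauchy–Schwarz, $\|\zeta\|_2^2\le\Lambda\sum_ip_i$. By (4), $\mathbb E\theta^2\le1/\Lambda$. So $\mathbb E\|\theta\zeta\|_2^2\le d/\tau^2$, and hence $\mathbb E\|R\|_2^2\le4d/\tau^2$.

Finally, $u^\top\zeta=\Lambda$, so
$$|u^\top R|=(|u^\top R_0|-\tau\Lambda)_+\le\frac{(u^\top R_0)^2}{4\tau\Lambda}.$$
Taking expectations and using (4) finishes the proof. ∎

**Lemma 3 (Decomposition of an empirical mean).** *Let $\hat\mu$ be the average of $m$ i.i.d. feature vectors with mean $\mu$. Fix $\eta\in(0,1]$ and $u$ with $\|u\|_{q'}\le1$. There are random vectors $\bar y\in\mathcal K$ and $e$ such that*
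$$\hat\mu=(1-\eta)\mu+\eta\bar y+e,\qquad\mathbb Ee=0,\qquad\mathbb E\|e\|_2^2\le d\Big(\frac{26}{\eta m}\Big)^2,\qquad\mathbb E|u^\top e|\le\frac4{\eta m}.$$

*Proof.* Draw $2m$ i.i.d. feature vectors $A_i,B_i$ and an independent $g\sim N(0,I_m)$. Set $(X_i,X_i')=(A_i,B_i)$ if $g_i>0$, and $(X_i,X_i')=(B_i,A_i)$ otherwise. The $X_i,X_i'$ are i.i.d. and independent of $g$. Let $\hat\mu$ and $\hat\mu'$ be their respective averages.

Conditionally on $(A,B)$, apply Lemma 2 to $y_i=(A_i-B_i)/2$. Since $|t_i|\le2\tau$, the point
$$Z=\frac1m\sum_i\Big(\frac{A_i+B_i}2+\frac{t_i}{2\tau}y_i\Big)$$
lies in $\mathcal K$. The identity of Lemma 2 becomes
$$\frac1{2m}\sum_i|g_i|(X_i-X_i')=2\tau Z-\tau(\hat\mu+\hat\mu')+\frac Rm.$$

Put $\beta=\mathbb E|g_1|/2$, so that $\beta^2\ge2/13$. Let $\bar y=\mathbb E[Z\mid X]\in\mathcal K$. Taking expectations given $X$ yields
$$(\beta+\tau)\hat\mu=(\beta-\tau)\mu+2\tau\bar y+\mathbb E[R\mid X]/m.$$
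Choose $\tau=\beta\eta/(2-\eta)$. Then $2\tau/(\beta+\tau)=\eta$ and $\tau(\beta+\tau)\ge\beta^2\eta/2\ge\eta/13$. Set $e=\mathbb E[R\mid X]/(m(\beta+\tau))$. The three moment claims follow from Lemma 2 and Jensen's inequality. ∎

**Proof of Theorem 1.** The lower bound follows from convexity.

For the upper bound, let $y^*$ attain $\sigma(\mu,w)$. Put $\Delta=(1-\eta)(y^*-\mu)$ and $u_j=\operatorname{sgn}(\Delta_j)(|\Delta_j|/\delta)^{q-1}$. Since $\|\Delta\|_q\le\delta$, we have $\|u\|_{q'}\le1$.

Apply Lemma 3, and let $y=(1-\eta)y^*+\eta\bar y\in\mathcal K$. Then $y-\hat\mu=\Delta-e$. Consequently $\mathbb Ey=\mu+\Delta$, and
$$\mathbb E\,w^\top y\le\sigma(\mu,w)+\eta\delta|w|_*.$$

The map $t\mapsto\operatorname{sgn}(t)|t|^{q-1}$ changes by at most $2|t-t'|^{q-1}$ between $t$ and $t'$. Integrating this bound in each coordinate gives
$$\|\Delta-e\|_q^q\le\delta^q+q\delta^{q-1}|u^\top e|+2\|e\|_q^q.$$
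By concavity of $t^{1/q}$,
$$(\|y-\hat\mu\|_q-\delta)_+\le|u^\top e|+2\delta^{1-q}\|e\|_q^q.$$
Also $\|e\|_q\le d^{1/q-1/2}\|e\|_2$, so $\mathbb E\|e\|_q^q\le(26d^{1/q}/(\eta m))^q$. Applying (2) at the center $\hat\mu$ and taking expectations proves the inequality.

For the stated $m$, the three terms in the bracket are at most $\eta\delta$, $\eta\delta$ and $2\eta\delta$. ∎

## B Lower Bound Analysis

Let $\mathcal B$ be the set of states that restart. Let $\mathcal G=\{s_*,s_0,s_1\}$ and $\mathcal X=\mathcal X_0\cup\mathcal X_1$.

### B.1 Verification of the Assumptions

**Lemma 4.** *Every instance satisfies Assumptions 1–3 with the constants of Theorem 2. For every $\pi$, the function $V^\pi$ is constant on blocks and depends on the instance only through $b$. With $v_o=V^\pi(o)$, we have $V^\pi\ge v_o+z/2$, with equality on $\mathcal B$.*

*Proof.* **Mixing and conditioning.** From any state, the chain is at $o$ after three steps with probability at least $7^{-3}$. So $t_{\rm mix}=10^3$ is valid.

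Stationarity gives $\nu^\pi(\mathcal X)=\nu^\pi(\mathcal G)=\frac37\nu^\pi(\mathcal B)$, so $\nu^\pi(\mathcal B)=7/13$. Each restart block therefore has mass at least $1/13$. So does each pool, through its entry state. This gives $\mathbb E\phi\phi^\top\succeq I/13$.

For each $j\ge2$, the states with feature vector $e_1+e_j$ have mass at least $1/(13d)$. Hence
$$\|w\|_2^2\le2d\,w_1^2+2\sum_{j\ge2}(w_1+w_j)^2\le26d\,\|\Psi w\|_{\nu^\pi}^2.$$
The radius condition follows from $\delta\le(1-\gamma)/(26d)$.

**Symmetry.** For $y\in\mathcal C$, permute the states by exchanging $(i,+)$ with $(i,-)$ whenever $y_i=-1$, and by sending $\mathsf t_x$ to $\mathsf t_{xy}$. Here $xy$ is the coordinatewise product. This permutation preserves blocks, acts on features by permuting coordinates, and sends $p_x$ to $p_{xy}$.

So a block-constant function has the same worst-case expectation at all types in one coset. It follows that $\mathcal T^\pi$ preserves block-constant functions, and that its action on them depends only on $b$. Its fixed point $V^\pi$ has the stated symmetry.

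The pair $(s_*,a)$ has the same reward and transition as $s_a$. Thus the robust backup of any block-constant function lies in $\operatorname{span}\Phi$. This gives $Q^\pi\in\operatorname{span}\Phi$, and also closure of the actor class.

**Values.** All states of $\mathcal B$ share one transition law and have reward $(1+z)/2$. So $V^\pi=v_o+z/2$ on $\mathcal B$. From $v_o\le\frac12+\frac\gamma{1-\gamma}$ we get $(1-\gamma)v_o\le1-\frac{1-\gamma}2$.

The minimum of $V^\pi$ cannot be attained at a state of reward $1$, since it would then be at least $1/(1-\gamma)>v_o$. So the minimum is $v_o-\delta/2$. For $s\notin\mathcal B$, it follows that
$$V^\pi(s)\ge1+\gamma(v_o-\delta/2)\ge v_o+(1-\gamma-\delta)/2\ge v_o.$$
Using the nominal kernel gives $V^\pi\le v_o+1$ on $\mathcal X$ and $V^\pi\le v_o+2$ on $\mathcal G$.

Thus $V^\pi=\Psi w^\pi$, with intercept $v_o$, height coefficient $1/2$, tag coefficients $0$, and indicator coefficients $V^\pi-v_o$. Finally, $|w^\pi|_*^2\le\frac14+2+12<16$. ∎

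### B.2 The Value Gap

**Lemma 5.** *For every $\pi$, $\ V^\pi(\mathcal X_b)-V^\pi(\mathcal X_{1-b})\ge\gamma\eta\delta/20$.*

*Proof.* At a state of type $x\in\mathcal C$, the point mass on $\mathsf t_x$ is feasible. It gives expected value $v_o-\delta/2$.

Now let $p$ be feasible at a state of type $x'\in\mathcal C'$, and write $\mathbb E_pz=-t\delta$. By Lemma 4, $p^\top V^\pi\ge v_o-t\delta/2$. It suffices to show that $t<1-\eta/10$.

Suppose instead that $t\ge1-\eta/10$. Only traps have negative height, so they carry mass at least $t$. Let $f(s)\ge0$ be the sum of the $k$ coordinates $(i,-x_i')$ of $\psi(s)$. Then
$$\mathbb E_{p_{x'}}f=\frac\rho2(1-\eta),\qquad f(\mathsf t_x)=\frac\rho2\Big(1-\frac{\eta\,x^\top x'}k\Big)\ge\frac\rho2(1-0.8\eta).$$
Therefore
$$\mathbb E_pf-\mathbb E_{p_{x'}}f\ge\frac\rho2\big[(1-0.1\eta)(1-0.8\eta)-(1-\eta)\big]\ge\frac{\rho\eta}{20}.$$

By Hölder's inequality, these $k$ coordinates of $\Psi^\top(p-p_{x'})$ have $\ell_q$ norm at least $k^{1/q-1}\rho\eta/20=0.45\,\delta\eta^{1/q}$. The height coordinate has absolute value $t\delta$. Feasibility now requires
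$$1\ge t^q+0.45^q\eta\ge1-0.2\eta+0.2025\eta,$$
which is false. ∎

**Lemma 6.** *Let $\pi_b$ always play $b$, and put $\Gamma=\eta\delta/(20800(1-\gamma))$. For every $\pi$ and $s$,*
$$V^{\pi_b}(s)-V^\pi(s)\ge\pi(1-b\,|\,s_*)\,\Gamma.$$

*Proof.* Let $J$ exchange the two pool coordinates, and let $\mu=\mu_{s_*,b}$. The map $J$ preserves $\mathcal K$ and the norm, so $\sigma(\mu_{s_*,1-b},w^\pi)=\sigma(\mu,Jw^\pi)$. By (3) and Lemma 5,
$$Q^\pi(s_*,b)-Q^\pi(s_*,1-b)\ge\gamma(1-\sqrt2\,\delta)\frac{\gamma\eta\delta}{20}\ge\frac{\eta\delta}{100}.$$

Let $P$ be the transition matrix of $\pi_b$ under its worst-case kernel. Since $r+\gamma PV^\pi\ge Q^\pi(\cdot,b)$,
$$V^{\pi_b}-V^\pi\ge(I-\gamma P)^{-1}\big(Q^\pi(\cdot,b)-V^\pi\big).$$
The last factor vanishes away from $s_*$. At $s_*$ it is at least $\pi(1-b|s_*)\eta\delta/100$.

It remains to bound the normalized discounted occupancy $\omega$ of $P$ from an arbitrary start. A feasible kernel changes the mean of each indicator coordinate by at most $\delta$. So $P$ moves

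- from $\mathcal G$ to $\mathcal X$ with probability at least $1-\delta$;
- from $\mathcal X$ to $\mathcal B$ with probability at least $1-5\delta$;
- from $\mathcal B$ to $s_*$ with probability at least $1/8$.

Using $\omega\ge\gamma P^\top\omega$ and $\gamma\ge1/2$, we obtain $\omega(\mathcal G)\le3\omega(\mathcal X)\le9\omega(\mathcal B)$ and $\omega(s_*)\ge\omega(\mathcal B)/16$. Hence $\omega(\mathcal B)\ge1/13$ and $\omega(s_*)\ge1/208$. ∎

### B.3 Indistinguishability

Let $M$ and $M'$ be the averages of $p_x^{\otimes m}$ over $x\in\mathcal C$ and $x\in\mathcal C'$, respectively.

**Lemma 7.** *If $m\le d/30$, then $M=M'$. If $\beta:=750m/m^\star\le1/2$, then $\mathrm{TV}(M,M')\le\sqrt2\,\beta^{d/60}$.*

*Proof.* Let $p_0$ be given by the formula for $p_x$ with $x=0$, and put $\theta=\rho\eta^2$. Direct summation gives
$$\sum_s\frac{p_x(s)p_{x'}(s)}{p_0(s)}=1+\frac{\theta\,x^\top x'}k.$$

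Let $L,L'$ be the densities of $M,M'$ with respect to $p_0^{\otimes m}$. The product of two independent uniform types is uniform on $\mathcal C$ if they come from the same coset, and uniform on $\mathcal C'$ otherwise. With $\bar x=\frac1k\sum_ix_i$, this gives
$$\mathbb E_{p_0^{\otimes m}}(L-L')^2=2\sum_{j=0}^m\binom mj\theta^j\big(\mathbb E_{\mathcal C}\bar x^j-\mathbb E_{\mathcal C'}\bar x^j\big).$$
The terms with $j\le k/10$ vanish by limited independence. Since $d/30\le k/10$, this proves the first claim.

Next, $\theta/k=9(d/k)^{1/q}/m^\star\le27/m^\star$. For $j>k/10$, we therefore have $\binom mj\theta^j\le(10em\theta/k)^j\le\beta^j$. The displayed quantity is at most
$$4\sum_{j>k/10}\beta^j\le8\beta^{d/30}.$$
The second claim follows from $\mathrm{TV}(M,M')\le\frac12\big(\mathbb E(L-L')^2\big)^{1/2}$. ∎

**Proof of Theorem 2.** Choose $b$ uniformly, and choose all types independently and uniformly from their cosets. Strengthen the learner by giving it $n$ rounds with $m$ draws each.

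Consider an ideal experiment in which every round at a pool state uses a fresh type. It can be coupled with the real experiment until some pool state is returned twice as a successor. There are at most $nm$ successors, and each pool successor is uniform on its pool. So a repetition has probability at most $\binom{nm}2/(20(nm)^2)\le1/40$.

In the ideal experiment, the conditional laws of a round under $b=0$ and $b=1$ differ by at most $\mathrm{TV}(M,M')$. By Lemma 7, in both cases (a) and (b), the real transcript laws differ by at most
$$\frac2{40}+n\,\mathrm{TV}(M,M')\le\frac1{20}+\frac{\sqrt2}{10}<\frac15.$$
Thus every test for $b$ errs with probability at least $2/5$.

For control, guess the more likely action under $\hat\pi(\cdot|s_*)$. When the guess is wrong, Lemma 6 gives a loss of at least $\Gamma/2$ at every state.

For evaluation, let $v_b$ be the value $V^{\pi_0}(o)$ when the safe pool is $\mathcal X_b$. Exchanging the labels $0$ and $1$ shows that $v_1$ equals the value of $\pi_1$ at $o$ when $b=0$. Lemma 6 then gives $v_0-v_1\ge\Gamma$. Guess the index whose value is closer to $\hat V(o)$. When the guess is wrong, the error at $o$ is at least $\Gamma/2$. Since $\nu^{\pi_0}(o)\ge1/13$, the weighted error is at least $\Gamma/8$.

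In each case, averaging over the prior gives a fixed instance with failure probability at least $2/5$. ∎

## C Robust Actor-Critic Analysis

**Proof of Theorem 3.** Set $\varepsilon=W\eta\delta$, $v=W^2d/m$ and $\ell=\max\{1,2\log(1/\varepsilon)\}$. Take
$$K=\Big\lceil256\,\ell\,(\lambda^{-1}+\xi^2)\Big(\frac1{(1-\gamma)^2}+\frac v{\varepsilon^2}\Big)\Big\rceil,\qquad T=\Big\lceil\frac\ell{1-\gamma}\Big\rceil,$$
$$\alpha=\frac{4\ell}{(1-\gamma)\lambda K},\qquad\alpha'=\frac{2\ell\xi^2}K.$$
There are $4KT$ batches, and $m\le27d/(\eta\delta)^2$. This gives the stated sample count.

By Assumption 1, the state of each batch is, conditionally on the past, within total variation $1/(80KT)$ of stationarity. Except with probability $1/20$, the run therefore agrees with one that uses fresh stationary states. We bound the expected errors of that run. Markov's inequality, with failure probability $1/5$, then proves the theorem.

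**The target.** Fix a deterministic policy $\pi$. For one batch, write
$$\hat{\mathcal T}w=Q^\pi(s,a)+\zeta+\chi(w),$$
where
$$\zeta=\gamma[\sigma(\hat\mu,w^\pi)-\sigma(\mu_{s,a},w^\pi)],\qquad\chi(w)=\gamma[\sigma(\hat\mu,w)-\sigma(\hat\mu,w^\pi)].$$
Theorem 1 gives $|\mathbb E[\zeta\mid s]|\le4\varepsilon$. Lemma 1 gives $\mathbb E\zeta^2\le W^2\,\mathbb E\|\hat\mu-\mu_{s,a}\|_q^2\le v$.

Let $x=w-w^\pi$. By Jensen's inequality and stationarity, $\mathbb E(\hat\mu^\top x)^2\le\|\Psi x\|_{\nu^\pi}^2$. Since $\lambda\le1/(d-1)\le1/4$, Assumption 3 gives $\gamma\delta\|x\|_2\le\frac{1-\gamma}2\|\Psi x\|_{\nu^\pi}$. Hence, by (3),
$$\sqrt{\mathbb E\chi(w)^2}\le\frac{1+\gamma}2\|\Psi x\|_{\nu^\pi}.\tag{5}$$

**Robust critic.** Since $\pi$ is deterministic, $Q^\pi(s,a)=\psi(s)^\top w^\pi$. The update direction is therefore $F=\psi(s)[-\psi(s)^\top x+\zeta+\chi(w)]$. By (5) and $\|\psi\|_2^2\le2$,
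$$\mathbb E\,x^\top F\le-\frac{1-\gamma}2\|\Psi x\|_{\nu^\pi}^2+4\varepsilon\|\Psi x\|_{\nu^\pi},\qquad\mathbb E\|F\|_2^2\le16\big(\|\Psi x\|_{\nu^\pi}^2+v\big).$$
The initial error is at most $1/(1-\gamma)$. By Lemma 9, the error $\mathcal E=\|\Psi\bar w-V^\pi\|_{\nu^\pi}$ satisfies
$$\mathbb E\,\mathcal E^2\le\frac{(256+2+1)\,\varepsilon^2}{(1-\gamma)^2}.$$

**Robust actor.** Condition on $\bar w$, and now let $x=u-u^\pi$. The update direction is $\phi[-\phi^\top x+\zeta+\chi(\bar w)]$. Lemma 9 applies with $c_1=1$, $c_2=\mathcal E+4\varepsilon$, noise level $\mathcal E^2+v$, and eigenvalue bound $\xi^{-2}$. It gives
$$\mathbb E\big[\|\Phi\bar u-Q^\pi\|_{\nu^\pi\circ\pi}^2\bigm|\bar w\big]\le4(\mathcal E+4\varepsilon)^2+\mathcal E^2+\varepsilon^2+\frac{\varepsilon^2}{(1-\gamma)^2}.$$
Assumption 3 implies $\|\Phi x\|_\infty\le\xi\|\Phi x\|_{\nu^\pi\circ\pi}$. So the error $e_t=\|\Phi\bar u-Q^{\pi^t}\|_\infty$ at iteration $t$ satisfies $\mathbb Ee_t\le C\xi\varepsilon/(1-\gamma)$.

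**Policy improvement.** Greediness gives
$$\mathcal T^{\pi^{t+1}}V^{\pi^t}\ge\mathcal T^*V^{\pi^t}-2e_t\ge V^{\pi^t}-2e_t.$$
Iterating the monotone operator $\mathcal T^{\pi^{t+1}}$ yields $V^{\pi^{t+1}}\ge V^{\pi^t}-2e_t/(1-\gamma)$. Applying it once more yields $V^{\pi^{t+1}}\ge\mathcal T^*V^{\pi^t}-2e_t/(1-\gamma)$. Thus
$$\|V^*-V^{\pi^{t+1}}\|_\infty\le\gamma\|V^*-V^{\pi^t}\|_\infty+\frac{2e_t}{1-\gamma}.$$
Unrolling this recursion and using $\gamma^T\le\varepsilon$ and $\xi\ge1$ gives $\mathbb E\|V^*-V^{\pi^T}\|_\infty\le C\xi\varepsilon/(1-\gamma)^3$. ∎

## D Supporting Lemmas

**Lemma 8.** *The sets $\mathcal C,\mathcal C'$ of Section 4 exist.*

*Proof.* This is the Gilbert–Varshamov argument [19]. Identify $\{\pm1\}^k$ with $\mathbb F_2^k$. A Hamming ball of radius $k/10$ has size $B\le2^{0.47k}$, by the entropy bound.

Take a maximal linear code $\mathcal D$ whose nonzero words have weight greater than $k/10$. By maximality, the balls around its words cover the cube, so $|\mathcal D|\ge2^k/B$.

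Let $\mathcal C=\mathcal D^\perp$. Every nonconstant character of degree at most $k/10$ has mean zero on each coset of $\mathcal C$. This gives limited independence.

Since $|\mathcal C|B\le B^2<2^k$, some word is at distance greater than $k/10$ from $\mathcal C$. Let $\mathcal C'$ be its coset. Then $x^\top x'\le0.8k$ for all $x\in\mathcal C$ and $x'\in\mathcal C'$. ∎

**Lemma 9 (Biased stochastic approximation).** *Let $\Sigma\succeq\lambda I$ and $\|x\|_\Sigma^2=x^\top\Sigma x$, with $c_1,\lambda\in(0,1]$ and $\ell\ge1$. Suppose $x_{j+1}=x_j+\alpha F_j$ and, conditionally on the past,*
$$\mathbb E\,x_j^\top F_j\le-c_1\|x_j\|_\Sigma^2+c_2\|x_j\|_\Sigma,\qquad\mathbb E\|F_j\|_2^2\le16(\|x_j\|_\Sigma^2+v).$$
*Let $K\ge64\ell/(c_1^2\lambda)$ and $\alpha=2\ell/(c_1\lambda K)$. Then the average $\bar x$ of $x_K,\dots,x_{2K-1}$ satisfies*
$$\mathbb E\|\bar x\|_\Sigma^2\le\frac{4c_2^2}{c_1^2}+\frac{128\,\ell v}{c_1^2\lambda K}+e^{-\ell}\|x_0\|_\Sigma^2.$$

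*Proof.* Put $G=2c_2^2/c_1^2+32\alpha v/c_1$. Expand the square, and use $\alpha\le c_1/32$ together with $2c_2t\le c_1t^2+c_2^2/c_1$. This gives
$$\mathbb E\|x_{j+1}\|_2^2\le\mathbb E\|x_j\|_2^2-\frac\ell{\lambda K}\big(\mathbb E\|x_j\|_\Sigma^2-G\big).$$
The first $K$ steps yield $\lambda\,\mathbb E\|x_K\|_2^2\le e^{-\ell}\|x_0\|_\Sigma^2+G$. Summing the next $K$ steps and applying Jensen's inequality gives
$$\mathbb E\|\bar x\|_\Sigma^2\le G+\frac\lambda\ell\,\mathbb E\|x_K\|_2^2\le2G+e^{-\ell}\|x_0\|_\Sigma^2.\qquad∎$$

## E More Related Works

**IPM balls.** Dropping nonnegativity to turn a robust objective into a norm penalty appears in kernel distributionally robust optimization [4] and in $\ell_p$ robust MDPs [5]. Zhu et al. [6] keep nonnegativity and derive an exact dual. These works do not determine how many conditional samples an RL algorithm needs.

**Plug-in bias.** Hu et al. [7] bound the bias of nested expectations by $O(m^{-1/2})$ for Lipschitz outer functions and by $O(m^{-1})$ for smooth ones. Levy et al. [8] bound minibatch bias for CVaR and $\chi^2$ objectives. Theorem 1 concerns a nonsmooth function. It uses the radius and the fact that the samples lie in the same convex body that constrains the adversary.

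**Robust RL without resets.** Liang et al. [9] observe that a one-sample plug-in estimate of a Cressie–Read operator is nonrobust. Existing guarantees with function approximation use additional structure, such as approximable dual variables [10, 11], a smooth conditional density [12], or access to the kernels that generate the uncertainty set [13]. Theorem 2 shows that value-function assumptions alone are insufficient for IPM balls. The hardness result of Lu et al. [14] rests on states that the nominal model does not reach. In our instances, every block has constant stationary mass.

**Lower-bound techniques.** Hiding latent types among many similar-looking states is an established method. The closest precedent is the single-sample lower bound of Duan et al. [15] for Bellman error minimization, where a second draw removes the obstruction. Foster et al. [16] use a related construction for offline RL. The role of group size in identifying mixtures is studied in [17], and limited independence from dual codes is classical [19]. What we add is the placement of a code in the feature polytope. It preserves exact robust realizability and yields the sharp dependence on $d$, $\delta$ and $\eta$.

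**Upper-bound techniques.** Gaussian symmetrization and the Poincaré inequality are standard [18]. In dual form, Lemma 2 bounds an absolute-value analogue of the offset complexity of [20]. Appendix C follows the usual analyses of temporal-difference learning [21] and approximate policy iteration [22], and inequality (5) adapts the contraction argument of [1].
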